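# Chordless Disputes for Deontic Meta-Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defeasible Logic tests a rule by one round of attack and one round of defence. Olivieri, Governatori, Cristani, Rotolo and Sattar retain this pattern for meta-rules, although their *cautious* notion of conflict is much richer than complementation. We ask how many rounds that notion requires. Two are too few: contrary to their consistency theorem, four totally ordered meta-rules can prove both a rule and its negation.

We answer the question for every symmetric binary conflict relation. Among protocols in which each move conflicts with the previous one, there is a least protocol that is consistent and settles every totally ordered dispute. Its lines of play are exactly the induced paths of the conflict graph. Thus team defeat can meet both requirements precisely when there is no induced path on four vertices, and some first-order condition can meet them precisely when induced paths have bounded length. Cautious conflict between standard rule expressions requires exactly five rounds. This gives a consistent revision of the logic with polynomial-time inference.

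We also consider whether a rule wins under every completion of a partial priority relation. This is decidable in polynomial time if no induced path has five vertices. It is coNP-complete if only induced paths on six vertices are excluded, already for the repeal of a norm under cautious conflict.

## 1 Introduction and Background

A conclusion of Defeasible Logic (DL) [1] needs an applicable rule in its favour, and every rule against it must be discarded or beaten. The rule that beats an attacker may differ from the rule that supports the conclusion. This is called *team defeat*. Nobody is allowed to attack the defenders. For literals this is harmless, since the rules against a defender of $p$ are the rules against $p$, and these have all been considered already.

The logic of deontic meta-rules [11] has rules whose conclusions enact or repeal other rules. In its cautious variant, conflict depends on the content of the enacted rules. A norm may conflict with its own repeal, with a norm prescribing the opposite behaviour, and with a norm prescribing the same behaviour under an incompatible compensation. A defender can now have opponents that the defended rule does not have. It can even be an opponent of the rule it defends.

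This suggests a question:

> How many rounds of attack and defence does a notion of conflict require, and which rules should be heard in each round?

We impose two requirements. *Consistency* says that conflicting rules are never both accepted when priorities are acyclic. *Decisiveness* says that, when priorities are total, a rule fails only if it conflicts with an accepted rule. Ordinary team defeat has both properties for rules about literals.

The answer is that each new rule should conflict with the last one played and with none of the earlier ones. This restriction secures both properties, and every protocol with both properties must allow all such lines of play. The number of rounds is therefore determined by the conflict relation.

## 2 Synopsis and Structure of the Paper

Section 3 recalls the cautious logic, and Section 4 exhibits two ways in which it derives conflicting rules. Section 5 determines the least adequate protocol for an arbitrary symmetric conflict relation, computes its depth for cautious conflict, and revises the proof conditions. Section 6 studies inference under all completions of the priorities. Sections 7 and 8 discuss earlier work and open questions.

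All references to [11] concern its arXiv version of September 2022. Theories are finite, and the supply of atoms is unlimited.

## 3 Defeasible Deontic Logic with Meta-Rules

A theory $D=(F,R,>)$ consists of facts, rules and a superiority relation. A *standard rule* has the form $A\hookrightarrow_X C$. Here $A$ is a set of possibly deontic literals, the arrow is defeasible ($\Rightarrow$) or a defeater ($\leadsto$), and the mode $X$ is constitutive ($\mathsf C$), obligation ($\mathsf O$) or permission ($\mathsf P$).

The conclusion is a literal, except that a defeasible obligation rule may conclude a chain $c_1\otimes\dots\otimes c_n$. Each element of a chain compensates for the violation of its predecessor. The complement of a literal $l$ is ${\sim}l$.

A *rule expression* is a standard rule or its negation, which we read as a repeal. *Meta-rules* may contain rule expressions in their antecedents and conclusions. The *content* of an expression is what remains when its label is erased.

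**Definition 1 (Cautious conflict [11, Def. 17]).** The following pairs of rule expressions conflict, in either order:

1. a rule and the negation of a rule with the same content;
2. $A\hookrightarrow_X l$ and $A\hookrightarrow_X{\sim}l$;
3. $A\hookrightarrow_{\mathsf O}l$ and $A\hookrightarrow_{\mathsf P}{\sim}l$;
4. two defeasible obligation rules with the same antecedent, if one chain is a proper prefix of the other, or if the chains have complementary literals at the first position where they differ.

Two meta-rules conflict when their conclusions contain conflicting expressions.

We read the definition as printed. In items 2 and 3 the arrows agree and the conclusions are single literals, since complementation is not defined on longer chains.

A derivation is a sequence of tagged formulas. The tags $+\partial^m_X\alpha$ and $-\partial^m_X\alpha$ mean that $\alpha$ is proved, respectively refuted, with mode $X$. A rule is *applicable* when earlier lines establish the rule and its antecedent. At a later position of a chain, they must also establish the preceding violations.

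Being *discarded* is the *strong negation* of being applicable. Strong negation exchanges conjunction with disjunction, the two quantifiers, and positive with negative tags, and it negates tests on the theory itself.

Write $\zeta\rhd\gamma$ if $\zeta>\gamma$, or if $\gamma\not>\zeta$ and $C(\zeta)>C(\gamma)$, where $C(\cdot)$ denotes the conclusion. The cautious logic proves $+\partial^m_{\mathsf C}\alpha$ if $\alpha\in R$, or if no member of $R$ conflicts with $\alpha$ and the following holds among constitutive rules [11, Def. 21]:

> (TD) There is an applicable defeasible $\beta$ for $\alpha$ such that, for every $\gamma$ conflicting with $\beta$, either $\gamma$ is discarded or some applicable $\zeta$ conflicts with $\gamma$ and satisfies $\zeta\rhd\gamma$.

The deontic modes follow the same pattern. The *extended superiority relation* $\succ$ consists of the pairs with $\zeta>\gamma$ or $C(\zeta)>C(\gamma)$, so it contains $\rhd$. Theorem 2(4) of [11] asserts that, if $\succ$ is acyclic, conflicting rules can be proved with the same mode only when both belong to $R$.

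## 4 The Conceptual Framework

Both examples below have no facts and four meta-rules, totally ordered by $\mu_4>\mu_3>\mu_2>\mu_1$. All four are applicable. There are no priorities between standard rules, so $\succ$ equals $>$ and is acyclic.

**Example 1 (A defender that should not be heard).** Let
$$
\begin{aligned}
\mu_1&:\ \Rightarrow_{\mathsf C}(\alpha_1: a\Rightarrow_{\mathsf O}b\otimes\neg c), &
\mu_2&:\ \Rightarrow_{\mathsf C}(\alpha_2: a\Rightarrow_{\mathsf O}b\otimes c),\\
\mu_3&:\ \Rightarrow_{\mathsf C}(\alpha_3: a\Rightarrow_{\mathsf O}\neg b), &
\mu_4&:\ \Rightarrow_{\mathsf C}(\alpha_4: a\Rightarrow_{\mathsf O}b\otimes d).
\end{aligned}
$$
The first three meta-rules conflict pairwise, and $\mu_4$ conflicts only with $\mu_3$.

The attackers of $\mu_2$ are $\mu_1$ and $\mu_3$, which are beaten by $\mu_2$ and $\mu_4$. The attackers of $\mu_1$ are $\mu_2$ and $\mu_3$, which are beaten by $\mu_3$ and $\mu_4$. Thus (TD) proves the conflicting rules $\alpha_1$ and $\alpha_2$, neither of which belongs to $R$. This refutes Theorem 2(4) of [11].

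Here $\mu_1$ is defended by its own opponent $\mu_3$. Excluding such defenders does not suffice.

**Example 2 (An attacker that should be heard).** Let
$$
\begin{aligned}
\mu_1&:\ \Rightarrow_{\mathsf C}\neg(\alpha: a\Rightarrow_{\mathsf O}b), &
\mu_2&:\ \Rightarrow_{\mathsf C}(\alpha: a\Rightarrow_{\mathsf O}b),\\
\mu_3&:\ \Rightarrow_{\mathsf C}(\varphi: a\Rightarrow_{\mathsf O}\neg b), &
\mu_4&:\ \Rightarrow_{\mathsf C}\neg(\varphi: a\Rightarrow_{\mathsf O}\neg b).
\end{aligned}
$$
Only consecutive meta-rules conflict. As before, $\mu_2$ survives both attacks. The only attacker of $\mu_1$ is $\mu_2$, which is beaten by $\mu_3$. We obtain both $+\partial^m_{\mathsf C}\alpha$ and $+\partial^m_{\mathsf C}\neg\alpha$.

This time the defender $\mu_3$ is compatible with $\mu_1$. The dispute ends before $\mu_4$ can object to it.

## 5 Defeasible Deontic Logic with Chordless Disputes

### 5.1 Basics

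Fix a set $M$ of rules and a symmetric, irreflexive conflict relation $\bowtie$. A *walk with $m$ rounds* is a sequence $(\rho_0,\dots,\rho_m)$ in which consecutive rules conflict. It is *chordless* if its members are distinct and only consecutive members conflict. The chordless walks are thus the induced paths of the conflict graph.

**Definition 2 (Protocol).** A *protocol* is a set $\Pi$ of walks that contains every one-element walk and is closed under nonempty prefixes. Its *depth* is the supremum of the numbers of rounds of its walks.

A protocol specifies who may speak next. The choice may depend arbitrarily on the rules already played, including their labels and contents. It is fixed before we know the priorities or which rules are applicable.

**Definition 3 (Dispute).** A *dispute* $(A,>)$ consists of a finite set $A\subseteq M$ of applicable rules and an acyclic relation $>$ on $A$. The proponent opens with $\rho_0\in A$. The opponent and the proponent then alternately extend the walk by a rule $\rho_i\in A$, always staying within $\Pi$.

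- A move of the opponent must satisfy $\rho_{i-1}\not>\rho_i$.
- A move of the proponent must satisfy $\rho_i>\rho_{i-1}$.

A player who cannot move loses, and the proponent loses infinite plays. The rule $\rho_0$ is *accepted* if the proponent has a winning strategy.

The asymmetry between the players is the usual scepticism of DL. Protocols of depth two are forms of team defeat. In particular, (TD) is the protocol $W_2$ of *all* walks with at most two rounds, played with the priority $\rhd$. The case in which $\beta$ itself beats $\gamma$ corresponds to choosing $\zeta=\beta$ in (TD).

**Definition 4 (Adequacy).** A protocol is *consistent* if no dispute has two conflicting accepted rules. It is *decisive* if, whenever $>$ is a strict total order, each unaccepted rule of $A$ conflicts with an accepted one. It is *adequate* if it has both properties.

The two examples account for every failure of consistency of $W_2$.

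**Proposition 1.** *$W_2$ is consistent if and only if there are no four distinct rules $\beta'\bowtie\beta\bowtie\gamma\bowtie\zeta$ such that $\zeta$ conflicts with neither $\beta$ nor $\beta'$.*

*Proof.* Given such rules, order them by $\zeta>\gamma>\beta>\beta'$. We obtain the conflict graph of Example 1 if $\gamma\bowtie\beta'$, and that of Example 2 otherwise. In both cases $\beta$ and $\beta'$ are accepted.

Conversely, suppose that conflicting rules $\beta,\beta'$ are accepted. Let $U$ be the set of rules of $A$ conflicting with at least one of them, so that $\beta,\beta'\in U$. Choose a $>$-maximal $\gamma\in U$, say with $\gamma\bowtie\beta$. Acceptance of $\beta$ gives $\zeta\bowtie\gamma$ with $\zeta>\gamma$. Then $\zeta\notin U$. Hence $\zeta$ differs from, and conflicts with neither of, $\beta$ and $\beta'$. It also follows that $\gamma\neq\beta'$, so the four rules are distinct. ∎

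### 5.2 The Least Adequate Protocol

For a totally ordered dispute, examine the rules from strongest to weakest. *Keep* a rule if it conflicts with no rule already kept, and *reject* it otherwise. Let $K(A,>)$, or simply $K(A)$, be the set of kept rules. It is conflict-free, and each rejected rule conflicts with a stronger kept rule.

Let $N[\rho]$ consist of $\rho$ and the rules conflicting with it. For $\sigma\bowtie\rho$, put
$$A_{\rho\sigma}=(A\setminus N[\rho])\cup\{\sigma\}.$$

**Lemma 1.** *In a totally ordered dispute, $\rho$ is rejected if and only if some $\sigma\in A$ satisfies $\sigma\bowtie\rho$, $\sigma>\rho$ and $\sigma\in K(A_{\rho\sigma})$.*

*Proof.* The status of a rule $\sigma$ is unchanged if we delete other rules, each of which is rejected or weaker than $\sigma$.

Suppose that $\rho$ is kept, and take any stronger $\sigma\bowtie\rho$. All rules conflicting with $\rho$ are rejected, and $\rho$ is weaker than $\sigma$. Hence $\sigma$ is rejected in $A$ and remains rejected in $A_{\rho\sigma}$.

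Suppose that $\rho$ is rejected, and let $\sigma$ be the strongest kept rule conflicting with it. Then $\sigma>\rho$. Every other member of $A\cap N[\rho]$ is rejected or weaker than $\sigma$. Hence $\sigma$ remains kept in $A_{\rho\sigma}$. ∎

**Lemma 2.** *Under any protocol, a rule accepted in $(A,>)$ is accepted in $(A,L)$ for every total order $L$ extending $>$.*

*Proof.* Passing to $L$ can only add moves for the proponent and remove moves for the opponent. A winning strategy therefore remains winning. ∎

Let $\mathrm{Ch}$ be the protocol of all chordless walks.

**Theorem 1 (Least protocol).** *For every symmetric, irreflexive conflict relation:*

1. *$\mathrm{Ch}$ is adequate;*
2. *every adequate protocol accepts exactly $K(A)$ in every totally ordered dispute;*
3. *every adequate protocol contains $\mathrm{Ch}$.*

*Consequently, an adequate protocol of depth at most $k$ exists if and only if the conflict graph has no induced path on $k+2$ vertices.*

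*Proof.* (1) Under a total order, both players move by extending the chordless walk with a stronger rule. We show by induction on $|A|$ that the player who opens with $\rho$ wins exactly when $\rho\in K(A)$.

For a reply $\sigma$, the walk $(\rho,\sigma,\tau_1,\dots,\tau_j)$ is chordless exactly when $(\sigma,\tau_1,\dots,\tau_j)$ is chordless and no $\tau_i$ belongs to $N[\rho]$. The remainder of the game is therefore the game opened with $\sigma$ in the smaller set $A_{\rho\sigma}$, with the roles exchanged. By induction, $\sigma$ is a winning reply exactly when $\sigma\in K(A_{\rho\sigma})$. By Lemma 1, such a reply exists exactly when $\rho$ is rejected.

This proves decisiveness. For an arbitrary dispute, choose a total order $L$ extending $>$. By Lemma 2, all accepted rules lie in the conflict-free set $K(A,L)$. This proves consistency.

(2) Let $\Pi$ be adequate and $>$ total. Every move is stronger than the preceding one, so the acceptance of a rule does not depend on weaker rules.

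Apply adequacy to the dispute consisting of $\rho$ and all stronger rules of $A$. It shows that $\rho$ is accepted exactly when no stronger accepted rule conflicts with it. This is the recursion defining $K(A)$.

(3) Suppose that $(\rho_0,\dots,\rho_m)$ is a chordless walk outside an adequate protocol $\Pi$. Then $m\ge1$. Order its members by $\rho_m>\dots>\rho_0$, and compare the disputes on
$$A=\{\rho_0,\dots,\rho_m\}\qquad\text{and}\qquad A'=A\setminus\{\rho_m\}.$$
The only stronger rule conflicting with $\rho_i$ is $\rho_{i+1}$. Every play from $\rho_0$ is thus a prefix of the walk, and it cannot be the whole walk. The games from $\rho_0$ in $A$ and $A'$ are identical.

However, $\rho_0\in K(A)$ exactly when $m$ is even, and $\rho_0\in K(A')$ exactly when $m$ is odd. This contradicts (2). ∎

For ordinary literals, the rules for $p$ and $\neg p$ form a complete bipartite graph. Its induced paths have at most three vertices: a rule for $p$, a rule for $\neg p$, and another rule for $p$, or the reverse. Theorem 1 thus recovers the team defeat of DL. It also shows that no choice of teams makes two rounds adequate for the four rules of Example 2.

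When induced paths are unbounded, the obstruction extends beyond protocols. Call a *first-order condition* a formula $\psi(x)$ in the vocabulary $\{\bowtie,>,=\}$. It accepts the rules that satisfy it in a given dispute, and adequacy is defined as before.

**Corollary 1.** *An adequate first-order condition exists if and only if the chordless walks of $M$ have bounded length.*

*Proof.* If their length is bounded, the winning condition for $\mathrm{Ch}$ unfolds into a formula with one level of quantification per round.

Otherwise, consider arbitrarily long chordless walks, ordered as in the proof of Theorem 1(3). On these disputes, $\bowtie$ means adjacency in the order. Thus $\psi$ is equivalent on them to a formula about the order alone, of some quantifier rank $q$.

In a finite linear order, all elements with at least $2^q$ elements on each side satisfy the same formulas of rank $q$ [6, Ch. 3]. Take three consecutive elements of this kind. Accepting all three violates consistency. Accepting none violates decisiveness at the middle one. ∎

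### 5.3 Conflicting Rules

We now let $M$ consist of meta-rules that conclude a single rule expression, with conflict determined by their conclusions as in Definition 1.

**Theorem 2 (Number of rounds).** *The least depth of an adequate protocol for cautious conflict depends on the admitted conclusions as follows.*

| Admitted conclusions | Without negated rules | With negated rules |
|---|:-:|:-:|
| Constitutive and obligation rules | 2 | 4 |
| All standard rules | 3 | 5 |

*Proof.* By Theorem 1, we must find the longest chordless walks.

*Lower bounds.* Fix an antecedent and abbreviate defeasible rules by their mode and conclusion. The walks
$$\mathsf O(b\otimes c),\ \mathsf O(b),\ \mathsf O(b\otimes d)$$
and
$$\mathsf O(b\otimes c),\ \mathsf O(b),\ \mathsf P(\neg b),\ \mathsf P(b)$$
are chordless. Each remains chordless when extended at both ends by the negations of its end rules.

*Upper bounds.* Meta-rules whose conclusions have the same content have the same neighbours. No two members of a chordless walk with at least three rounds have the same neighbours. It therefore suffices to consider walks of distinct contents.

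First exclude negated and permissive rules. Constitutive rules and defeaters then lie in connected components with two contents. An induced path on four contents would consist of obligation chains with a common antecedent. Remove the longest common prefix of the four chains.

If one chain becomes empty, it conflicts with the other three, which is impossible on a path. Otherwise, conflicting chains begin with equal or complementary literals. By connectedness, all four begin with $b$ or $\neg b$ for one atom $b$, and both literals occur. The four vertices then split into two nonempty sets with all edges between them. A path on four vertices has no such partition. This gives the bound 2.

Next admit permissive rules. A connected component of constitutive rules or of defeaters has at most four contents. An induced path on five contents would therefore consist of defeasible deontic rules with a common antecedent, all beginning with $b$ or $\neg b$ for one atom $b$.

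At most two of them are permissive, so at least three are obligation rules. By the preceding case, at least one is permissive. Some edge of the path consequently joins a permissive rule to an obligation rule, which must be $\mathsf O(b)$ or $\mathsf O(\neg b)$. That rule also conflicts with every other obligation rule on the path. It has at least three neighbours, a contradiction. This gives the bound 3.

Finally, a negated content conflicts with just one content, so it can occur only at an end of a path. Negations add at most two rounds. ∎

### 5.4 Proof Conditions

An *occurrence* is a meta-rule together with a position of its conclusion that holds a rule expression. It inherits the mode, the arrow and the relation $\rhd$ from the meta-rule. It is applicable or discarded when the meta-rule is so at that position. Two occurrences conflict when their expressions do.

Positions must be treated separately to keep chordless walks short. For unrelated standard rules $\alpha_i$, the whole meta-rules $\Rightarrow_{\mathsf O}\neg\alpha_i\otimes\alpha_{i+1}$ form arbitrarily long chordless walks.

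We retain the roles of the modes in [11, Defs. 21–23]. Walks for mode $\mathsf C$ use constitutive occurrences. Walks for modes $\mathsf O$ and $\mathsf P$ use obligation and permission occurrences. All of these are *eligible* defenders, except that only obligation occurrences are eligible for mode $\mathsf O$.

**Definition 5 (Chordless proof conditions).** Fix a mode. Let $w$ be a chordless walk with an even number of rounds and last member $\rho$. Then $\mathrm{Safe}(w)$ holds if, for every $\gamma$ such that $w\gamma$ is chordless and $\rho\rhd\gamma$ fails, either

1. $\gamma$ is discarded, or
2. there is an eligible, applicable $\zeta\rhd\gamma$ such that $w\gamma\zeta$ is chordless and $\mathrm{Safe}(w\gamma\zeta)$ holds.

The *chordless variant* replaces (TD), for each mode $X$, by the condition:

> There is an applicable defeasible occurrence $\beta$ of $\alpha$, of mode $X$, such that $\mathrm{Safe}(\beta)$.

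The negative conditions are the strong negations of the positive ones. The clauses concerning $R$ and the conditions for literals are unchanged.

By Theorem 2, the recursion ends after at most five rounds.

**Example 3.** In Example 1, $\mu_3$ can no longer defend $\mu_1$, because $(\mu_1,\mu_2,\mu_3)$ has a chord. In Example 2 that defence is allowed, but $\mu_4$ answers it in the third round. In both theories, the conclusions of $\mu_2$ and $\mu_4$ are proved, and those of $\mu_1$ and $\mu_3$ are refuted.

### 5.5 Formal Properties of the Logic

**Theorem 3.** *The chordless variant has the following properties.*

1. *No conclusion is both proved and refuted with the same mode.*
2. *Suppose that $\succ$ is acyclic and that $\alpha,\varphi$ cautiously conflict. If both are proved with mode $\mathsf C$, then both belong to $R$. They cannot both be proved with deontic modes.*
3. *Suppose that, at some point of a derivation, each constitutive occurrence is applicable or discarded, and $\rhd$ totally orders the set $A$ of applicable ones. Then, for $\beta\in A$, $\mathrm{Safe}(\beta)$ holds exactly when $\beta\in K(A,\rhd)$.*
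4. *The extension of a theory is computable in polynomial time.*

*Proof.* Every proof condition is monotone in the set of earlier lines. In particular, derivations can be concatenated.

(1) Consider the first line of a derivation whose opposite occurs earlier. The preceding lines contain no opposite pair, yet they satisfy both a condition and its strong negation. Structural induction on the condition shows that this is impossible. It follows that no occurrence is both applicable and discarded.

(2) If one of $\alpha,\varphi$ belongs to $R$, the other can be proved with mode $\mathsf C$ only by belonging to $R$. In the remaining cases, a single derivation contains both conclusions, justified by conflicting applicable occurrences $\beta,\beta'$ that satisfy $\mathrm{Safe}$.

Let $A$ contain the occurrences applicable at the end of this derivation, constitutive or deontic as appropriate. Then $(A,\rhd)$ is a dispute, and no member of $A$ is discarded. Clause 2 of Definition 5 consequently supplies a reply in $A$ to every move of the opponent, and the reply preserves $\mathrm{Safe}$. Plays are finite, so $\mathrm{Ch}$ accepts both $\beta$ and $\beta'$. This contradicts Theorem 1.

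(3) Under these assumptions, $\mathrm{Safe}(\beta)$ is exactly the winning condition for $\mathrm{Ch}$ in $(A,\rhd)$. Apply Theorem 1.

(4) Each new condition unfolds into at most six nested quantifiers over occurrences, so it can be evaluated in polynomial time. The same holds for the unchanged conditions. Starting from the empty set, repeatedly add any tagged formula whose condition holds. Only linearly many tagged formulas concern the theory, and by monotonicity this process produces exactly the derivable ones. ∎

## 6 Algorithms

Legal priorities are often incomplete. Call $\rho$ *certain* in $(A,>)$ if $\rho\in K(A,L)$ for every total order $L$ extending $>$. By Lemma 2 and Theorem 1, adequate protocols accept only certain rules. We now ask when all certain rules can be recognised efficiently.

Write orders from strongest to weakest. A *constraint* $(x,S)$ requires $x$ to be preceded by at least one member of $S$.

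**Algorithm 1: Certain$(A,>,\rho)$**

1. For each $\gamma\in A$ with $\gamma\bowtie\rho$:
   1. Form the constraint $(\rho,\{\gamma\})$, and the constraints $(x,\{y\})$ for all $y>x$.
   2. For every chordless walk $(\rho,\gamma,\zeta)$ in $A$, add the constraint
   $$\big(\zeta,\ \{\gamma\}\cup\{\eta\in A:(\rho,\gamma,\zeta,\eta)\text{ is chordless}\}\big).$$
   3. Starting from the empty list, repeatedly append an unlisted rule whose constraints are all met by rules already listed.
   4. If all of $A$ has been listed, return *not certain*.
2. Return *certain*.

### 6.1 Computational Properties

**Theorem 4.** *Suppose that every chordless walk in $A$ starting at $\rho$ has at most $d$ rounds.*

1. *If $d\le2$ and $>$ is transitive, then $\rho$ is certain exactly when $\mathrm{Ch}$ accepts it.*
2. *If $d\le3$, Algorithm 1 decides in polynomial time whether $\rho$ is certain.*

*Proof.* (1) We already know that accepted rules are certain. Suppose that $\rho$ is not accepted. There is then a rule $\gamma\bowtie\rho$ with $\rho\not>\gamma$ such that no $\zeta>\gamma$ makes $(\rho,\gamma,\zeta)$ chordless.

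By transitivity, some total extension $L$ places before $\gamma$ exactly the rules that are $>$-stronger than it. Under $L$, the opponent still wins by playing $\gamma$. Hence $\rho\notin K(A,L)$.

(2) By Theorem 1, $\rho\notin K(A,L)$ exactly when the opponent wins under $L$. There is no fourth round. The opponent therefore wins exactly when some $\gamma\bowtie\rho$ precedes $\rho$ and, for every chordless $(\rho,\gamma,\zeta)$, one of the following holds:

- $\gamma$ precedes $\zeta$;
- some $\eta$ with $(\rho,\gamma,\zeta,\eta)$ chordless precedes $\zeta$.

Together with the requirement that $L$ extend $>$, these are the constraints formed by the algorithm.

If the listing step exhausts $A$, it produces an order satisfying them. Conversely, suppose that a satisfying order exists and the list is incomplete. The first unlisted rule in that order has all its constraints met, so the listing step cannot have stopped. There are at most $|A|$ choices of $\gamma$, each with polynomially many constraints. ∎

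In particular, consider cautious conflict without permissive conclusions. By the proof of Theorem 2, a chordless walk starting at an *enactment*, that is, a meta-rule with an unnegated conclusion, has at most three rounds. Certain enactment is thus decidable in polynomial time, even in the presence of repeals. A walk starting at a repeal can have one more round, and that is enough for hardness.

**Theorem 5.** *Deciding certainty is coNP-complete. Hardness holds for the repeal of a norm under cautious conflict, even when all conclusions are obligation rules or their negations and $>$ relates only conflicting meta-rules. In particular, it holds for conflict graphs with no induced path on six vertices.*

*Proof.* A total extension that rejects the rule is a polynomially checkable certificate of non-certainty.

For hardness, take a 3-CNF formula with $m\ge1$ clauses. For a literal occurrence $o$, let $i(o)$ be the number of its clause. Choose distinct atoms $c_0,\dots,c_m,e,f$ and one further atom $d_o$ for each $o$. Write $w_i=c_0\otimes\dots\otimes c_i$.

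We use constitutive meta-rules with empty antecedents. Each enacts or repeals a defeasible obligation rule with empty antecedent:

| Meta-rule | Effect |
|---|---|
| $\xi$ | enacts $w_m\otimes e$ |
| $\bar\xi$ | repeals $w_m\otimes e$ |
| $\beta_i$, for $1\le i\le m$ | enacts $w_{i-1}\otimes\neg c_i$ |
| $\lambda_o$ | enacts $w_{i(o)}\otimes d_o$ |
| $\bar\lambda_o$ | repeals $w_{i(o)}\otimes d_o$ |

The $\beta_i$ conflict with one another and with $\xi$. Moreover, $\beta_i\bowtie\lambda_o$ exactly when $i\le i(o)$. Each repeal conflicts with its enactment. There are no other conflicts.

Impose the following priorities:

- $\beta_1>\dots>\beta_m>\xi>\bar\xi$, for consecutive members of this list;
- $\beta_i>\lambda_o$ whenever $i(o)=i+1$;
- $\bar\lambda_o>\lambda_{o'}$ whenever $o,o'$ are occurrences of complementary literals.

They are acyclic, since no $\lambda_o$ is stronger than anything. The only neighbour of $\bar\xi$ is $\xi$, so exactly one of the two is kept under any total order. We show that $\xi$ is kept under some total extension exactly when the formula is satisfiable.

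Suppose that $\xi$ is kept. All the $\beta_i$ are rejected, so each has a stronger kept neighbour. This must be some $\lambda_o$ with $i(o)\ge i$. If $i(o)>i$, the priorities place $\lambda_o$ after $\beta_i$. Hence $i(o)=i$, and every clause has an occurrence $o$ with $\lambda_o$ kept.

A kept $\lambda_o$ precedes $\bar\lambda_o$, since otherwise $\bar\lambda_o$ would be kept. If complementary occurrences $o,o'$ both had their enactments kept, the order would contain the cycle
$$\lambda_o>\bar\lambda_o>\lambda_{o'}>\bar\lambda_{o'}>\lambda_o.$$
The selected literals are therefore consistent and satisfy the formula.

Conversely, given a satisfying assignment, list the meta-rules as follows:

1. the $\bar\lambda_o$ for false $o$;
2. for $i=1,\dots,m$, the $\lambda_o$ for true $o$ in clause $i$, followed by $\beta_i$;
3. $\xi$ and then $\bar\xi$;
4. the $\bar\lambda_o$ for true $o$;
5. the $\lambda_o$ for false $o$.

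This order extends the priorities. For true $o$ in clause $i$, the only earlier neighbours of $\lambda_o$ are the $\beta_j$ with $j<i$. By induction on $i$, these $\lambda_o$ are kept and $\beta_i$ is rejected. Hence $\xi$ is kept.

Thus $\bar\xi$ is certain exactly when the formula is unsatisfiable.

It remains to eliminate the priorities $\bar\lambda_o>\lambda_{o'}$, which are the only ones between non-conflicting rules. For each $o$, add a meta-rule $\lambda'_o$ with the same conclusion as $\lambda_o$, and a meta-rule $\eta_o$ enacting the chain $\neg c_0$. Add also $\theta$, enacting $c_0\otimes f$. Replace the offending priorities by
$$\bar\lambda_o>\lambda'_o,\qquad \lambda'_o>\eta_o,\qquad \theta>\eta_o,\qquad \eta_o>\lambda_{o'}\quad(o'\text{ complementary to }o).$$
Each new pair conflicts, and the relation remains acyclic. Its transitive closure on the old meta-rules is unchanged, so its total extensions restrict to exactly the old total extensions.

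The rule $\theta$ conflicts only with the $\eta_o$. It is therefore always kept, and they are always rejected. If $\lambda'_o$ is kept, then $\bar\lambda_o$ was rejected by a stronger kept neighbour, necessarily $\lambda_o$. In that case $\lambda'_o$ is preceded by a kept rule with the same neighbours. The new meta-rules consequently have no effect on which old ones are kept.

The assertion about induced paths follows from Theorem 2. ∎

Unless P = NP, no polynomial-time revision of the cautious logic can therefore derive exactly the repeals that hold under every completion of the priorities. The chordless variant is a sound approximation in this respect.

## 7 Related Work

The language, the cautious conflict relation and condition (TD) are due to Olivieri et al. [11]. Team defeat is standard in DL [1]. Conflicts more general than complementation appear in Grosof's courteous logic programs [5] and in the logics of Nute and Maier [8]. In the latter, a binary conflict is settled by requiring the supporting rule itself to beat its rivals, which corresponds to one round. We are not aware of an earlier characterisation of the rounds or defenders that a conflict relation requires.

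Dialogue games are a standard proof theory for argumentation [10]. They typically restrict repetitions, or forbid the proponent to contradict earlier moves. The chordless restriction binds both players to the whole history and depends on the symmetry of conflict.

The greedy construction $K$ underlies Brewka's preferred subtheories [4] and the completion-optimal repairs of Staworko, Chomicki and Marcinkowski [13]. Sceptical inference over these repairs is known to be coNP-complete in general [13, 3]. Theorems 4 and 5 locate the boundary for a single rule or fact in terms of excluded induced paths: excluding five vertices gives tractability, while excluding six does not. Conflict graphs without induced paths on four vertices were used by Livshits and Kimelfeld [7] to count repairs.

The deletion of neighbours in Lemma 1 is analogous to the recursions behind Weitz's self-avoiding-walk tree [14] and Bencs's stable-path tree [2], which concern counting independent sets. Induced paths also appear in Mitrović and Sheu's analysis of the query depth of the greedy construction under random orders [9]. The listing step of Algorithm 1 is the known feasibility test for AND/OR precedence constraints [12].

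## 8 Conclusions and Further Developments

For symmetric binary conflicts, consistency and decisiveness determine a least protocol, whose lines of play are the chordless walks. Two rounds suffice for complementary literals and for obligation rules with reparation chains. Under cautious conflict, permissive rules add one round and repeals add two. The resulting five-round conditions restore consistency while keeping inference polynomial.

Two questions remain open here. We have not optimised the running time of the revised logic. We have also considered only binary conflicts, whereas several norms may be jointly incompatible without any two of them conflicting. It would be useful to know whether a least adequate protocol exists for such collective conflicts.
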